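# A short proof of the data-driven safety guarantee for stochastic systems via barrier certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salamati, Lavaei, Soudjani, and Zamani verify finite-horizon safety of an unknown discrete-time stochastic system by solving a scenario program for a polynomial barrier certificate and testing its optimal value. Their main theorem assigns confidence $1-3\beta-\beta_s$ to this test. It assumes Lipschitz constraints, a variance bound, a lower bound on the sampling probability of balls, and fresh noise samples at each sampled state. In this work, we give a short, self-contained proof with the same sample sizes and the same threshold. If the safety bound is false, the trajectories of the system supply a fixed convex combination of finitely many constraints that rules out every certificate. The data reveal this combination with high probability. The proof uses no result of scenario theory, and it accounts for the dependence of the computed certificate on the data, which the original argument leaves untreated.

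## 1 Introduction

Barrier certificates bound the probability that a stochastic system reaches an unsafe set, without constructing an abstraction of the system [6, 8, 12]. Their defining inequalities involve the dynamics and the noise distribution. When both are unknown, one can impose the inequalities at sampled states and replace expectations with empirical means. The main result of [14], Theorem 5 in its arXiv version, states that a sufficiently negative optimal value of the resulting program implies a prescribed lower bound on the safety probability, with an explicit confidence.

**Related Literature.** The proof in [14] passes from the empirical program to a sampled program with exact expectations, then to a robust program, and finally to safety. The last step is the barrier theorem of [6]. The middle step uses the performance bound of [10], together with [11] to handle several regions. That bound rests on the exact feasibility theorem of the scenario approach [2, 3], on a worst-case violation estimate originating in [7], and on perturbation theory for convex programs.

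The first step, [14, Theorem 2], applies Chebyshev's inequality to one state and one fixed certificate. It then uses the conclusion at all sampled states, for a certificate computed from the same data. The authors of [16] point out that this use of a pointwise bound needs further justification.

The closest work to our argument is that of Wang and Jungers [15]. They bound the optimal value of a scenario program by fixing finitely many support constraints of the robust program and requiring a sample near each. We borrow this idea. Their analysis uses Helly's theorem, compactness, a Slater point, and sensitivity analysis, and it concerns constraints that are evaluated exactly. We also use the known duality between barrier functions and occupation measures; see, e.g., [9].

**Contributions.** We prove the theorem of [14] without either intermediate program. The safety probability is not random, so it suffices to suppose that it is too small and to show that the test rarely passes. Let $Q$ be the number of coefficients of the certificate. The proof has two ideas.

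1. Summing the constraints along a stopped trajectory cancels the certificate. Carathéodory's theorem reduces this sum to $Q+4$ constraints, chosen before any data are drawn.
2. We average all samples near each of these constraints. Controlling all certificates at once costs a factor $Q$ in the second moment. The prescribed sample size typically provides at least $Q+3$ nearby samples, which cancels that factor.

Apart from Carathéodory's theorem, only elementary linear algebra and probability are used. Under the same assumptions, the argument also bounds the error probability by $(\beta+\beta_s)/(1-\beta)^2$, which is smaller than $3\beta+\beta_s$ whenever $\beta>0$ and $3\beta+\beta_s<1$.

**Outline.** Section 2 fixes the setting. Section 3 introduces the scenario program and proves a lemma for each of the two ideas. Section 4 states and proves the theorem. Section 5 gives two examples concerning its hypotheses, and Section 6 concludes.

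## 2 Preliminaries and Problem Statement

### 2.1 Notations and Preliminaries

We write $O(x,r)$ for the open Euclidean ball with center $x$ and radius $r$, and $\mathbf 1_A$ for the indicator of $A$. The regularized incomplete beta function $\mathrm I(\theta;a,N-a+1)$ is increasing in $\theta$. For integers $1\le a\le N$, it is the probability that a binomial variable with parameters $(N,\theta)$ is at least $a$.

We use the following form of Carathéodory's theorem, due to Richter [13]; see also [1]. The appendix recalls its short proof.

**Fact 1.** *The integral of a bounded measurable map $F$ into $\mathbb R^q$ against a probability measure is a convex combination of $q+1$ values of $F$.*

### 2.2 System Definition

The system is
$$
\mathcal S:\quad x(t+1)=f(x(t),w(t)),\qquad t=0,1,\dots
$$
Here the state lies in a Borel set $X\subset\mathbb R^n$, the map $f$ is measurable with values in $X$, and the $w(t)$ are i.i.d. with law $\mathbb P_w$. We take $X$ to be bounded, which in any case follows from Assumption 2 below.

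The dataset $\mathcal D$ is collected as in [14, Algorithm 1]. One draws i.i.d. states $x_1,\dots,x_N$ from a law $\mathbb P$ on $X$ and observes $\hat N$ successors $f(x_i,w_{ij})$ of each. The $w_{ij}$ are i.i.d. with law $\mathbb P_w$ and independent of the states. We also write $\mathbb P$ for the law of $\mathcal D$.

### 2.3 Problem Statement

Fix Borel sets $X_{in},X_u\subset X$, an integer horizon $\mathcal H\ge0$, and $\rho\in(0,1]$. The specification $\Psi$ requires that $x(0),\dots,x(\mathcal H)$ avoid $X_u$. The property to be verified is
$$
\mathbb P_w(\mathcal S\models_{\mathcal H}\Psi)\ge 1-\rho\qquad\text{for every }x(0)\in X_{in}. \tag{1}
$$
A statement about $\mathcal D$ holds *with confidence at least $1-\alpha$* if it is true on an event of probability at least $1-\alpha$.

## 3 Data-driven Safety Verification

A candidate certificate is a polynomial $\mathrm B(b,x)=b^\top\varphi(x)$, where $\varphi$ lists $Q$ monomials. A decision vector is $d=[\mathcal K;\lambda;c;b]$ with $\mathcal K\in\mathbb R$, $\lambda>1$, $c\ge0$, and $b\in\mathbb R^Q$. The constraint functions of [14] are
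$$
\begin{aligned}
g_1(x,d)&=-\mathrm B(b,x)-\mathcal K,\\
g_2(x,d)&=(\mathrm B(b,x)-1-\mathcal K)\,\mathbf 1_{X_{in}}(x),\\
g_3(x,d)&=(-\mathrm B(b,x)+\lambda-\mathcal K)\,\mathbf 1_{X_u}(x),\\
g_4(x,d)&=(1+c\mathcal H)/\rho-\lambda-\mathcal K,\\
g_5(x,d)&=\mathbb E[\mathrm B(b,f(x,w))]-\mathrm B(b,x)-c-\mathcal K.
\end{aligned}
$$
Their regions are $X_2:=X_{in}$, $X_3:=X_u$, and $X_1=X_4=X_5:=X$.

The first lemma turns a failure of (1) into one inequality among finitely many constraints.

**Lemma 1.** *If (1) is false, there are $\gamma>0$, indices $z_k$, states $y_k\in X_{z_k}$, and weights $\mu_k\ge0$ summing to one, $k=1,\dots,Q+4$, such that*
$$
\sum_k\mu_k\,g_{z_k}(y_k,d)\ \ge\ \gamma-\mathcal K\qquad\text{for every decision vector }d. \tag{2}
$$

*Proof.* Start the system at a state $x(0)\in X_{in}$ for which (1) fails. Let $\tau$ be the minimum of $\mathcal H$ and the first time at which $x(t)\in X_u$. The event $U:=\{x(\tau)\in X_u\}$ has probability $p>\rho$. Define a measure $\nu$ on the pairs $(z,y)$ with $y\in X_z$ by
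$$
\int h\,d\nu:=h(2,x(0))+\rho\,h(4,x(0))
+\mathbb E\Big[\sum_{t<\tau}h(5,x(t))+\mathbf 1_U\,h(3,x(\tau))+\mathbf 1_{U^c}\,h(1,x(\tau))\Big].
$$
Its total mass is $W=2+\rho+\mathbb E\tau$.

Take $h(z,y)=g_z(y,d)+\mathcal K$ and abbreviate $\mathrm B_t:=\mathrm B(b,x(t))$. The event $\{t<\tau\}$ and the state $x(t)$ are jointly independent of $w(t)$, so
$$
\mathbb E\sum_{t<\tau}h(5,x(t))=\mathbb E\sum_{t<\tau}(\mathrm B_{t+1}-\mathrm B_t-c)=\mathbb E\mathrm B_\tau-\mathrm B_0-c\,\mathbb E\tau .
$$
The certificate therefore cancels:
$$
\begin{aligned}
\int h\,d\nu&=(\mathrm B_0-1)+(1+c\mathcal H-\rho\lambda)+(\mathbb E\mathrm B_\tau-\mathrm B_0-c\,\mathbb E\tau)+(p\lambda-\mathbb E\mathrm B_\tau)\\
&=(p-\rho)\lambda+c(\mathcal H-\mathbb E\tau)\ \ge\ p-\rho .
\end{aligned}
$$
For $y\in X_z$, the quantity $h(z,y)$ is an affine function of $(\lambda,c,b)$, described by $Q+3$ coefficients. Applying Fact 1 to this coefficient vector and the measure $\nu/W$ gives (2) with $\gamma=(p-\rho)/W$. ∎

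Since $g_5$ cannot be evaluated, [14] fixes a margin $\delta>0$ and uses
$$
\bar g_5(x_i,d):=\frac1{\hat N}\sum_{j=1}^{\hat N}\mathrm B(b,f(x_i,w_{ij}))-\mathrm B(b,x_i)-c+\delta-\mathcal K .
$$
The scenario convex program is
$$
\mathrm{SCP}_{N,\hat N}:\quad\min_d\ \mathcal K\quad\text{s.t.}\quad g_z(x_i,d)\le0\ \ (z\le4),\quad \bar g_5(x_i,d)\le0,\quad i=1,\dots,N,
$$
and $\mathcal K^*(\mathcal D)$ denotes its optimal value. Additional constraints on $d$, such as the norm bound used in [14], are allowed.

The error of the empirical mean is linear in $b$:
$$
g_5(x_i,d)=\bar g_5(x_i,d)+b^\top e_i-\delta,\qquad
e_i:=\mathbb E[\varphi(f(x_i,w))\mid x_i]-\frac1{\hat N}\sum_{j=1}^{\hat N}\varphi(f(x_i,w_{ij})). \tag{3}
$$
The second lemma, a standard computation from least-squares theory, controls such errors for all $b$ at once.

**Lemma 2.** *Let $Y$ be a square-integrable random vector in $\mathbb R^Q$. If $\mathbb E(b^\top Y)^2\le s$ for all $b$ in a nonempty set $V\subset\mathbb R^Q$, then $\mathbb E\sup_{b\in V}(b^\top Y)^2\le Qs$.*

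*Proof.* Write $Y=A\xi$, where $A$ is a constant matrix and the entries of $\xi$ form an orthonormal basis of the span in $L^2$ of the entries of $Y$. For $b\in V$ we have $\|A^\top b\|^2=\mathbb E(b^\top Y)^2\le s$, so the Cauchy–Schwarz inequality gives $(b^\top Y)^2\le s\|\xi\|^2$. Finally, $\mathbb E\|\xi\|^2\le Q$. ∎

## 4 Safety Guarantee over Unknown Stochastic Systems

Fix Borel sets $D_z$ with $X_z\subset D_z\subset X$. The choice $D_z=X$ gives the assumptions as printed in [14]. The choice $D_z=X_z$ asks for Lipschitz continuity only within each region, and for enough sampling probability in that region. One proof covers both.

Call a decision vector $d$ *regular* if each $g_z(\cdot,d)$ is $\mathrm L_x$-Lipschitz on $D_z$ and
$$
\operatorname{Var}\big(\mathrm B(b,f(x,w))\big)\le\hat M\qquad\text{for all }x\in X. \tag{4}
$$

**Assumption 1.** The optimal value $\mathcal K^*(\mathcal D)$ is attained, or approached, by regular feasible vectors.

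This holds if the Lipschitz and variance bounds of [14] are valid for all vectors over which one optimizes. It also holds if they are valid only at an optimal solution.

**Assumption 2.** There is a strictly increasing function $G$ with $G(0)=0$ such that $\mathbb P[O(x,r)\cap D_z]\ge G(r)$ for all $z$, all $x\in X_z$, and all $r>0$.

In particular, there cannot be infinitely many disjoint balls of equal radius centered in $X$, so $X$ is bounded.

We need two estimates on the number of samples in a ball. The inverse-moment calculation is classical; see, e.g., [4].

**Lemma 3.** *Let $J$ be binomial with parameters $(N,\theta)$, and suppose that $\mathbb P(J\le Q+2)\le\beta<1$. Then*
$$
(Q+4)\,\mathbb P(J=0)\le\frac{\beta}{1-\beta},\qquad
\mathbb E\Big[\frac QJ\,;\,J\ge1\Big]\le\frac1{(1-\beta)^2}.
$$

*Proof.* Markov's inequality gives $m:=N\theta\ge(1-\beta)(Q+3)$. Since $\mathbb P(J=1)\ge m\,\mathbb P(J=0)$,
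$$
\beta\ge(1+m)\,\mathbb P(J=0)\ge(1-\beta)(Q+4)\,\mathbb P(J=0).
$$
The identity $\frac1{j+1}\binom Nj=\frac1{N+1}\binom{N+1}{j+1}$, used once and then twice, gives $\mathbb E\frac1{J+1}\le\frac1m$ and $\mathbb E\frac1{(J+1)(J+2)}\le\frac1{m^2}$. As $\frac1j\le\frac1{j+1}+\frac3{(j+1)(j+2)}$ for $j\ge1$,
$$
\mathbb E\Big[\frac QJ\,;\,J\ge1\Big]\le\frac Qm+\frac{3Q}{m^2}\le\frac{Q(Q+6)}{(1-\beta)^2(Q+3)^2}\le\frac1{(1-\beta)^2}.\qquad∎
$$

The following is [14, Theorem 5], with the sharper confidence added as its last sentence.

**Theorem 1.** *Let $\mathcal D$ be collected as in Section 2.2, and let Assumptions 1 and 2 hold. Let $\beta\in[0,1]$, $\beta_s\in(0,1]$, $N\ge Q+3$, and $\hat N\ge\hat M/(\delta^2\beta_s)$. Put $\epsilon=\mathrm I^{-1}(1-\beta;Q+3,N-Q-2)$. Then, with confidence at least $1-3\beta-\beta_s$, the inequality*
$$
\mathcal K^*(\mathcal D)+\mathrm L_x\,G^{-1}(\epsilon)\le0 \tag{5}
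$$
*implies the safety bound (1). For $\beta<1$, this also holds with confidence at least $1-(\beta+\beta_s)/(1-\beta)^2$.*

As in [14], condition (5) presupposes that $\epsilon$ lies in the range of $G$.

*Proof.* We may assume that $\beta<1$ and that (1) is false, since otherwise there is nothing to prove. Take $\gamma,z_k,y_k,\mu_k$ from Lemma 1. They do not depend on $\mathcal D$. Put $r:=G^{-1}(\epsilon)$ and
$$
S_k:=\{i:\ x_i\in O(y_k,r)\cap D_{z_k}\},\qquad J_k:=|S_k|.
$$
Each $J_k$ is binomial with success probability at least $\epsilon$. By the definition of $\epsilon$, we have $\mathbb P(J_k\le Q+2)\le\beta$, so Lemma 3 applies to $J_k$.

Let $V$ be the set of all $b$ satisfying (4), and define
$$
Z_k:=\sup_{b\in V}\Big|\frac1{J_k}\sum_{i\in S_k}b^\top e_i\Big|,
$$
with $Z_k:=0$ if $J_k=0$. Conditionally on $x_1,\dots,x_N$, the $e_i$ are independent and centered, and $b^\top e_i$ has variance at most $\hat M/\hat N\le\delta^2\beta_s$ for $b\in V$. Lemma 2, applied conditionally, and then Lemma 3 yield
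$$
\mathbb E Z_k^2\le\delta^2\beta_s\,\mathbb E\Big[\frac Q{J_k}\,;\,J_k\ge1\Big]\le\frac{\delta^2\beta_s}{(1-\beta)^2}.
$$
Let $Z$ be the weighted mean of those $Z_k$ with $z_k=5$, using the weights $\mu_k$. Set $Z:=0$ if these weights sum to zero. By convexity, $\mathbb EZ^2$ satisfies the same bound. By Lemma 3 and Markov's inequality, the event
$$
\mathcal E:=\{J_k\ge1\text{ for all }k\}\cap\{Z\le\delta\}
$$
satisfies
$$
\mathbb P(\mathcal E^c)\le\frac\beta{1-\beta}+\frac{\beta_s}{(1-\beta)^2}\le\frac{\beta+\beta_s}{(1-\beta)^2}. \tag{6}
$$

On $\mathcal E$, let $d$ be any regular feasible vector. We use (2), then the Lipschitz bound, and then feasibility together with (3):
$$
\gamma-\mathcal K\le\sum_k\mu_k\,g_{z_k}(y_k,d)
\le\mathrm L_xr+\sum_k\frac{\mu_k}{J_k}\sum_{i\in S_k}g_{z_k}(x_i,d)
\le\mathrm L_xr+\sum_{k:\,z_k=5}\mu_k(Z_k-\delta)\le\mathrm L_xr .
$$
By Assumption 1, $\mathcal K^*(\mathcal D)+\mathrm L_xr\ge\gamma>0$. Thus (5) fails on $\mathcal E$, and (6) gives the second confidence bound.

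For the first bound, we may assume that $\alpha:=3\beta+\beta_s\le1$. Then $\alpha(1-\beta)^2\ge\alpha-2\beta=\beta+\beta_s$, so the right-hand side of (6) is at most $\alpha$. ∎

**Remark 1.** Like [14, Theorem 5], Theorem 1 concerns the safety probability. We do not prove that the computed polynomial satisfies the barrier inequalities on all of $X$, which is asserted separately in [14, Remark 7]. The synthesis and non-convex extensions in [14] are also not treated.

## 5 Examples

The notation of [14] admits two looser readings of the hypotheses. The following examples, which are not used in the proof, show that the statement is false under each of them.

### 5.1 Noise shared between sampled states

The empirical mean in [14] is displayed with noise values $w_j$, while the accompanying text and Algorithm 1 draw new values for each $x_i$. Suppose instead that the same values were used for all $i$.

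Take $X=\{0,\dots,1000\}$, $X_{in}=\{0\}$, $X_u=\{1,\dots,500\}$, and $f(x,w)=w$, with $w$ uniform on $\{1,\dots,1000\}$. Let $\mathcal H=1$ and $\rho=1/4$. The safety probability is $1/2$, so (1) is false.

Use uniform sampling, $D_z=X$, and $G(r)=r/(1001(1+r))$. Set $\delta=\hat N=1$, $\hat M=\beta_s=0.12$, $\beta=0.01$, and $\mathrm L_x=21$. Optimize over regular vectors, with polynomials of degree at most $1000$.

With probability $1/2$, the single noise value $w_1$ lies outside $X_u$. In that case, let $\mathrm B$ equal $1/2$ at $0$ and at $w_1$, and $11$ at all other states. Put $\mathcal K=-1/2$, $c=3/2$, and $\lambda=21/2$. This vector is feasible. It is also regular, with variance at most $10.5^2/1000<0.12$.

Since $G^{-1}(\epsilon)\to0$ as $N\to\infty$, the test (5) passes with probability at least $1/2$ for large $N$, whereas $3\beta+\beta_s=0.15$. Hence any proof must use the independence of the noise across sampled states.

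### 5.2 A region that is never sampled

Suppose that Lipschitz continuity were required only on $X_z$, while Assumption 2 were required only with $D_z=X$. Take $X=[0,1]$ with uniform sampling, $X_{in}=[0,1/2]$, $X_u=\{1\}$, $f\equiv1$, $\mathcal H=1$, and $\rho<1$. Every trajectory is unsafe.

Almost surely, no sampled state lies in $X_u$. The vector with $\mathrm B\equiv1/2$, $\mathcal K=-1/2$, $c=\delta+1/2$, and large $\lambda$ is then feasible. Its variance is zero, and each constraint is constant on its region. So (5) holds almost surely for large $N$. This is why Assumptions 1 and 2 refer to the same sets $D_z$.

## 6 Conclusion

We proved the main verification theorem of [14] under its Lipschitz, variance, and sampling hypotheses, with its original sample sizes and threshold. A stopped trajectory provides $Q+4$ constraints that certify a failure of the safety bound, and averaging the samples near them controls the noise for all certificates simultaneously. This replaces the scenario theorem, the sensitivity analysis, and the two intermediate programs of the original argument. Controller synthesis would need a further idea, because there the closed-loop system itself depends on the data.

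## Appendix: Proof of Fact 1

By Carathéodory's theorem [5, Theorem 17.1], every point in the convex hull of a subset of $\mathbb R^q$ is a convex combination of $q+1$ points of that subset. It therefore suffices to show that the mean $\bar F$ lies in the convex hull of the values of $F$.

We use induction on $q$, the case $q=0$ being trivial. If $\bar F$ were outside the hull, separation would give $a\ne0$ with $a^\top(F-\bar F)\ge0$ everywhere. This function has mean zero, so it vanishes almost surely. After a null set is removed, $F$ takes values in a hyperplane. The induction hypothesis then places $\bar F$ in the hull, a contradiction. ∎
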